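# A smoothness threshold for sparse recovery in spaces of measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with the Radon norm is studied for deconvolution with a nonzero, compactly supported kernel $k\in L^2(\mathbb R^d)$ and data in $L^2(\mathbb R^d)$. The Sobolev space $H^2$ is shown to be the exact threshold for generic sparsity. If $k\in H^2$, the minimizer is a finite sum of delta peaks for an open dense set of data. If $k\notin H^2$, it has no atom at all for Baire-generic data, and the same holds for each nonnegative, convex, translation-invariant penalty. For kernels of exact smoothness $1<s<2$, with an additional condition at $s=3/2$, a lower bound in terms of the noise level $\delta$ is proved. Least squares with any nonnegative convex penalty recovers a peak of unknown position with a worst-case flat-norm error of order at least $\delta^{1/\min\{s,3-s\}}$. The Radon norm attains this rate for a single peak. For the hat kernel the rate is $\delta^{2/3}$, whereas blurring the data once more yields $\mathcal O(\delta)$.

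**Keywords:** Radon measures, Tikhonov regularization, sparse deconvolution, Baire category, lower bounds.

**AMS Subject Classification:** 65J20, 46E27, 54E52.

## 1 Introduction

Measures are the natural unknowns when point sources at arbitrary positions are sought. Bredies and Pikkarainen [4] analyzed the problem

$$\min_{\mu\in\mathcal M(\Omega)}\ \frac{\|K^*\mu-f\|^2}{2}+\alpha\|\mu\|_{\mathcal M},\tag{1}$$

where $H$ is a Hilbert space, $K:H\to\mathcal C_0(\Omega)$ is linear and continuous, and $\alpha>0$. They obtained weak\* stability, the rate $\mathcal O(\delta)$ for a Bregman distance under a source condition, and an algorithm that builds its iterates from delta peaks. Their theory needs no smoothness: in their deconvolution example the kernel is merely square integrable.

Two improvements suggest themselves. One would like the minimizers to be *sparse*, that is, finitely supported. One would also like the rate $\mathcal O(\delta)$ to hold in a metric that measures the displacement of mass. We determine how far this is possible for deconvolution on $\mathbb R^d$ with a nonzero, compactly supported kernel $k\in L^2$. The obstructions do not come from the particular choice of the Radon norm, so we also consider

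$$\min_{\mu\in\mathcal M(\Omega)}\ \frac{\|K^*\mu-f\|^2}{2}+J(\mu).\tag{2}$$

Here $J$ is a *penalty*, by which we mean any proper convex functional $\mathcal M(\Omega)\to[0,\infty]$. A property is *generic* if it holds outside a meagre set of data.

Theorem 1 shows that the minimizer of (1) is generically sparse if and only if $k\in H^2$. For all other kernels, the generic nonzero minimizer is an atomless measure on a Cantor set of dimension zero. Replacing the Radon norm by another translation-invariant penalty does not restore the atoms.

Theorem 2 concerns the worst-case error in the flat norm, a bounded version of the 1-Wasserstein distance. For $k\in H^1\setminus H^2$, no penalty achieves $\mathcal O(\delta)$ uniformly in the position of a peak. For kernels of exact smoothness $s\in\,]1,2[$, with an additional condition if $s=3/2$, the exponent of $\delta$ is at most

$$\gamma(s)=\frac1{\min\{s,\,3-s\}}.$$

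Theorem 3 shows that (1) attains this exponent for a single peak. The choice $\alpha\sim\delta$ of [4, Proposition 6] achieves no more than $1/s$, which is smaller if $s>3/2$.

For finite-dimensional data, sparse minimizers always exist by the representer theorems [2, 3]. For data in $L^2$, the closest work is that of Duval and Peyré [10], extended to other regularizers in [8]. For $\mathcal C^2$ kernels and a non-degenerate dual certificate, they show that small noise preserves the number of peaks and changes positions and amplitudes by $\mathcal O(\delta)$. We show that both conclusions fail for every $k\in H^1\setminus H^2$, even for one peak with a non-degenerate certificate. The localization estimates of [1, 7] control second moments and correspond to the flat-norm rate $\delta^{1/2}$. In elliptic control in dimensions two and three, bounded data are known to exclude delta peaks [12]. Barriers for all convex penalties are known in a different model, regression with random design [9].

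Two ideas are borrowed. Proposition 1 adapts the regularity argument of Brezis and Stampacchia for variational inequalities [6]; see also [5]. Deducing generic singular continuity from two dense sets of opposite type follows Simon's Wonderland theorem [13].

The paper is organized as follows. Section 2 constructs the two dense sets in an abstract setting. Section 3 proves the dichotomy and treats the two examples of [4]. The lower bounds are derived in Section 4, and their sharpness in Section 5. Section 6 summarizes the results.

## 2 Two dense sets of data

Throughout, $\Omega\subset\mathbb R^d$ is open and measures are real-valued. If $\mu$ solves (2), its residual $v=f-K^*\mu$ satisfies $J(\nu)\ge J(\mu)+\langle v,K^*(\nu-\mu)\rangle$ for all $\nu$. For solutions $\mu,\mu'$ with data $f,f'$, this gives

$$\langle v-v',K^*(\mu-\mu')\rangle\ge0.\tag{3}$$

Hence $v$ and $K^*\mu$ are determined by $f$ and are $1$-Lipschitz functions of it.

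By [4, Propositions 1 and 3], problem (1) has a solution, and $\mu$ is a solution if and only if $w=K(f-K^*\mu)$ obeys

$$\|w\|_\infty\le\alpha,\qquad\langle\mu,w\rangle=\alpha\|\mu\|_{\mathcal M}.\tag{4}$$

If $K^*$ is injective, the solution is unique, and we write $\mu_f$, $v_f$ and $w_f$. The *contact set* $C_f=\{|w_f|=\alpha\}$ is compact and contains $\operatorname{supp}\mu_f$. Since $f\mapsto w_f$ is continuous into $\mathcal C_0(\Omega)$,

$$\{f\in H: C_f\subset U\}\ \text{ is open for each open set }U.\tag{5}$$

The first proposition provides data for which $K^*\mu$ is smooth.

**Proposition 1.** *Let $\Phi:H\to[0,\infty]$ be proper, convex and lower semi-continuous, and let $P(f)$ be the minimizer of $\frac12\|\cdot-f\|^2+\Phi$. Let $L\ge0$ be self-adjoint, put $S_t=(I+tL)^{-1}$, and suppose that $\Phi\circ S_t\le\Phi$ for all $t>0$. Then, for each $f\in\operatorname{dom}L$ and $\varepsilon>0$, there is a $u\in\operatorname{dom}L$ with*

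$$u=P(f-\varepsilon Lu),\qquad\|\varepsilon Lu\|^2\le\tfrac\varepsilon4\langle Lf,f\rangle.$$

*In particular, $\{f:P(f)\in\operatorname{dom}L\}$ is dense in $H$.*

*Proof.* Let $F(y)=\frac12\|y-f\|^2+\frac\varepsilon2\|L^{1/2}y\|^2$, with value $\infty$ outside $\operatorname{dom}L^{1/2}$. The functional $F+\Phi$ is strongly convex and lower semi-continuous. It is finite on $S_1(\operatorname{dom}\Phi)$, so it has a minimizer $u$.

For $z=S_tu$ we have $u-z=tLz$ and $\Phi(z)\le\Phi(u)$. Minimality of $u$ and convexity of $F$ give

$$0\ge F(u)-F(z)\ge t\langle z-f+\varepsilon Lz,Lz\rangle.$$

Therefore $\varepsilon\|Lz\|^2\le\langle Lz,f-z\rangle\le\frac14\langle Lf,f\rangle$. As $t\to0$, we have $z\to u$. The graph of $L$ is weakly closed, so $u\in\operatorname{dom}L$ and the stated bound holds.

The optimality condition for $u$ now yields

$$\Phi(y)\ge\Phi(u)+\langle f-\varepsilon Lu-u,\,y-u\rangle\qquad\text{for }y\in\operatorname{dom}L.$$

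For arbitrary $y\in H$, apply this to $S_ty$, use $\Phi(y)\ge\Phi(S_ty)$ and let $t\to0$. The resulting inequality says that $u=P(f-\varepsilon Lu)$. □

The second proposition provides data with sparse minimizers. We say that $K$ has the *peaking property* if, for each compact $B\subset\Omega$, distinct $x_1,\dots,x_n\in B$ and signs $\sigma_i\in\{\pm1\}$, there is a $z\in H$ with $Kz(x_i)=\sigma_i$ and $|Kz|<1$ on the rest of $B$.

**Proposition 2.** *Let $K^*$ be injective and let $K$ have the peaking property. Then $C_f$ is finite for a dense set of data, and $C_f$ has Hausdorff dimension zero for generic $f$.*

*Proof.* Fix $f$. The finitely supported measures on $C_f$ that have the sign of $w_f$ form a convex cone. By (4), $\mu_f$ lies in the weak\* closure of this cone. By Mazur's lemma, the cone contains a $\mu'=\sum_ia_i\delta_{x_i}$ with $\|K^*(\mu'-\mu_f)\|$ as small as we please.

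Choose $z$ for these points, the signs $\sigma_i=w_f(x_i)/\alpha$ and the set $B=\{|w_f|\ge\alpha/2\}$. If $\mu'=0$, take $z=0$. Put

$$v'=(1-t)v_f+t\alpha z,\qquad f'=v'+K^*\mu'.\tag{6}$$

For small $t>0$ we have $Kv'(x_i)=\alpha\sigma_i$ and $|Kv'|<\alpha$ at all other points of $\Omega$. By (4), $\mu_{f'}=\mu'$ and $C_{f'}=\{x_1,\dots,x_n\}$. Such $f'$ come arbitrarily close to $f$.

Let $\mathcal U_j$ be the set of data for which $C_f$ is covered by finitely many open balls with radii satisfying $\sum_ir_i^{1/j}<1/j$. It is open by (5) and dense by the above. For $f\in\bigcap_j\mathcal U_j$, the contact set has dimension zero. □

## 3 Minimizers for generic data

A *kernel* is a compactly supported $k\in L^2(\mathbb R^d)$, normalized by $\|k\|=1$. Unless stated otherwise, $\Omega=\mathbb R^d$, $H=L^2(\mathbb R^d)$ and

$$Kv(x)=\langle v,\tau_xk\rangle,\qquad K^*\mu=k*\mu,$$

where $\tau_x$ is translation by $x$. The Fourier transform $\hat k$ is entire, hence nonzero almost everywhere, so $K^*$ is injective. We introduce a probability measure $\rho$, the autocorrelation $R$ and the second differences $A_h$ by

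$$\mathrm d\rho=\frac{|\hat k(\xi)|^2}{(2\pi)^d}\,\mathrm d\xi,\qquad R(x)=Kk(x)=\int\cos(\xi\cdot x)\,\mathrm d\rho,\qquad A_h=I-\frac{\tau_h+\tau_{-h}}2.$$

Then $KK^*\mu=R*\mu$ and $\|A_hk\|^2=\int(1-\cos\xi\cdot h)^2\,\mathrm d\rho$. If $k\notin H^2$, there is a unit vector $\theta$ with $\int(\xi\cdot\theta)^4\,\mathrm d\rho=\infty$, and Fatou's lemma gives

$$t^{-2}\|A_{t\theta}k\|\to\infty\quad\text{as }t\to0.\tag{7}$$

The next lemma shows that convolution with a measure that has an atom cannot remove this roughness.

**Lemma 1.** *Let $\mu\in\mathcal M(\mathbb R^d)$ have an atom. Then there is a $c>0$ such that $\|A_h(k*\mu)\|\ge c\|A_hk\|$ for all $|h|\le1$.*

*Proof.* We use the Logvinenko–Sereda theorem (see [11]). It states that if a measurable set $\Theta$ fills at least a fixed positive fraction of every translate of some cube, and $B$ is a ball, then there is a $c>0$ with $\int_\Theta|\hat g|^2\ge c\int|\hat g|^2$ for all $g\in L^2$ supported in $B$.

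To find $\Theta$, we follow the proof of Wiener's lemma. Let $\nu$ be the convolution of $\mu$ with its reflection. Then $\hat\nu=|\hat\mu|^2$ and $\beta=\nu(\{0\})=\sum_x\mu(\{x\})^2>0$. For each translate $Z$ of $[-T,T]^d$,

$$\frac1{|Z|}\int_Z|\hat\mu|^2\,\mathrm d\xi\ \ge\ \beta-\int_{x\ne0}\prod_{i=1}^d\Big|\frac{\sin Tx_i}{Tx_i}\Big|\,\mathrm d|\nu|(x).$$

By dominated convergence, the right-hand side is at least $\beta/2$ for large $T$. Since $|\hat\mu|\le\|\mu\|_{\mathcal M}$, the set $\Theta=\{|\hat\mu|^2\ge\beta/4\}$ fills at least the fraction $\beta/(4\|\mu\|_{\mathcal M}^2)$ of each $Z$. The functions $g=A_hk$ with $|h|\le1$ are supported in a common ball, and the claim follows from Plancherel's theorem. □

**Lemma 2.** *For every kernel, $K$ has the peaking property. Moreover, $z$ can be chosen such that $Kz$ is smooth and each $\sigma_i\nabla^2Kz(x_i)$ is negative definite.*

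*Proof.* Let $B'$ be a closed ball containing $B$ in its interior. Let $X$ be the space of restrictions $Kz|_{B'}$ where $\hat z$ has compact support. A functional on $\mathcal C^2(B')$ that vanishes on $X$ defines a compactly supported distribution $T$ with $\hat k\hat T=0$. Hence $T=0$, and $X$ is dense in $\mathcal C^2(B')$.

Take a smooth $\varphi$ with $\varphi(x_i)=\sigma_i$, with $\sigma_i\nabla^2\varphi(x_i)$ negative definite, and with $|\varphi|<1$ elsewhere. By density, the elements of $X$ realize all values and gradients at the points $x_i$. After a finite-dimensional correction, $\varphi$ is therefore a $\mathcal C^2(B')$-limit of elements of $X$ that have the same values and gradients at the $x_i$. Any sufficiently close approximation has the required properties. □

**Theorem 1.** *Let $k$ be a kernel and fix $\alpha>0$.*

*(i) If $k\in H^2$, then $\mu_f$ is sparse for all $f$ in an open dense subset of $L^2(\mathbb R^d)$.*

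*(ii) If $k\notin H^2$, then for generic $f$ the measure $\mu_f$ has no atoms and its support has Hausdorff dimension zero.*

*(iii) If $k\notin H^2$ and $J$ is a translation-invariant penalty, then the data for which (2) has a solution with an atom form a meagre set.*

*Proof.* (i) In this case $K$ maps continuously into the functions with bounded continuous derivatives up to order two. Construct $f'$ as in (6), with $z$ from Lemma 2. Since $\sigma_iw_f$ is maximal at $x_i$, the matrix $\sigma_i\nabla^2w_{f'}(x_i)$ is negative definite.

Thus there are small open balls $U_i$ around the $x_i$ on which $\sigma_iw_g$ is positive and strictly concave for all $g$ near $f'$. By (5), we also have $C_g\subset\bigcup_iU_i$ for $g$ near $f'$. Each $U_i$ contains at most one contact point. So $\mu_g$ is sparse on a neighborhood of $f'$, and such $f'$ are dense.

(iii) Define $\Phi_0(K^*\mu)=J(\mu)$, and $\Phi_0=\infty$ outside the range of $K^*$. Let $\Phi$ be the lower semi-continuous hull of $\Phi_0$. It is proper, convex, nonnegative and translation-invariant. Passing to the hull does not change the infimum of $\frac12\|\cdot-f\|^2+\Phi_0$, so each solution of (2) satisfies $K^*\mu=P(f)$.

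For $L=-\Delta$, the resolvent $S_t$ is convolution with a probability density. Jensen's inequality gives $\Phi\circ S_t\le\Phi$. By Proposition 1, we have $P(f)\in H^2$ for a dense set of data. Now consider

$$\mathcal F_n=\{f:\ n\|A_hP(f)\|\ge\|A_hk\|\ \text{ for all }|h|\le1\}.$$

These sets are closed because $P$ is continuous. If $P(f)\in H^2$, then $\|A_hP(f)\|=\mathcal O(|h|^2)$, and (7) shows that $f\notin\mathcal F_n$. Hence each $\mathcal F_n$ is nowhere dense. By Lemma 1, their union contains all data whose solution has an atom.

(ii) Combine (iii) for $J=\alpha\|\cdot\|_{\mathcal M}$ with Proposition 2 and Lemma 2. □

*Remark 1.* Let $k\in H^1\setminus H^2$ and $\mu^\dagger=\delta_0$. The source condition of [4] holds, and the source element of minimal norm is $k$. The associated certificate $R$ belongs to $\mathcal C^2$, satisfies $|R|<1$ away from the origin, and has a negative definite Hessian at the origin. It is thus non-degenerate in the sense of [10]. Nevertheless, for all $\alpha,\delta>0$, generic noise of norm less than $\delta$ removes every atom from the minimizer.

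*Remark 2.* By (4), $\mu_f\neq0$ exactly if $\|Kf\|_\infty>\alpha$. For $k\notin H^2$ and generic data of this kind, the number of peaks in the iterates of [4, Algorithm 1] tends to infinity, whichever thresholding or merging steps are used. Indeed, the iterates converge weak\* to $\mu_f$ by [4, Theorem 3], and a subsequence with boundedly many peaks would have a sparse limit.

We next apply the method to the two examples of [4].

*Example 1 (bounded observation window).* In [4, Example 1], $k*\mu$ is observed only on a bounded domain $G$. Regard $L^2(G)$ as a subspace of $L^2(\mathbb R^d)$, and let $C_f$ and $\mu_f$ still refer to the whole-space problem. Define the open sets

$$V=\{x:x+\operatorname{supp}k\subset G\},\qquad\mathcal U=\{f\in L^2(G):C_f\subset V\}.$$

The set $\mathcal U$ contains the exact data $\tau_xk$ of each peak with $x\in V$. We claim that, if $k\notin H^2$, the minimizer of the windowed problem has no atoms for generic $f\in\mathcal U$.

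For $f\in\mathcal U$, the residual $v_f$ vanishes outside $G$, so $\mu_f$ solves the windowed problem by (4). Any other solution has the same residual. It is therefore supported in $V$ and equals $\mu_f$.

Now let $f\in\mathcal U\cap\mathcal C_c^\infty(G)$, and let $f_\varepsilon=f+\varepsilon\Delta u$ be given by Proposition 1. For small $\varepsilon$, (5) gives $C_{f_\varepsilon}\subset V$. Then $u=k*\mu_{f_\varepsilon}$ has compact support in $G$, and so $f_\varepsilon\in\mathcal U$. Consequently, each $\mathcal F_n\cap\mathcal U$ is nowhere dense in $\mathcal U$, which proves the claim.

*Example 2 (elliptic equation).* As in [4, Example 2], let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded $\mathcal C^{1,1}$ domain. Let $L=-\operatorname{div}(a\nabla\,\cdot)$ have symmetric, uniformly elliptic Lipschitz coefficients and domain $H^2\cap H_0^1$, and let $K=L^{-1}:L^2(\Omega)\to\mathcal C_0(\Omega)$. We claim that the conclusion of Theorem 1(ii) holds.

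The range of $K$ contains $\mathcal C_c^\infty(\Omega)$, so Proposition 2 gives the statement on the dimension. Let

$$\Phi(u)=\sup\{\langle u,v\rangle:\|Kv\|_\infty\le\alpha\}.$$

By the Riesz theorem, $\Phi(K^*\mu)=\alpha\|\mu\|_{\mathcal M}$, and $\Phi=\infty$ outside the range of $K^*$. The operator $S_t$ is self-adjoint, commutes with $K$, and is an $L^\infty$-contraction by the maximum principle. Hence $\Phi\circ S_t\le\Phi$. By Proposition 1, $\mu_f=LP(f)\in L^2(\Omega)$ for a dense set of data.

It remains to show that the set of data for which $|\mu_f|$ has an atom of mass at least $1/n$ is closed. Let $f_j\to f$ and, without loss of generality, $\mu_{f_j}(\{x_j\})\ge1/n$. Then $w_{f_j}\to w_f$ uniformly, and $\mu_{f_j}\rightharpoonup^*\mu_f$ by [4, Proposition 4]. Along a subsequence, $x_j\to x\in\Omega$ with $w_f(x)=\alpha$. By (4), the $\mu_{f_j}$ are eventually nonnegative on a fixed neighborhood of $x$. Testing with nonnegative functions supported there gives $\mu_f(\{x\})\ge1/n$.

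## 4 Lower bounds for convergence rates

We return to deconvolution on $\mathbb R^d$ and measure errors in the *flat norm*

$$\|\nu\|_\flat=\sup\Big\{\int\varphi\,\mathrm d\nu:\|\varphi\|_{\rm Lip}\le1\Big\},\qquad\|\varphi\|_{\rm Lip}=\max\{\|\varphi\|_\infty,\operatorname{Lip}\varphi\}.$$

For instance, $\|\delta_x-\delta_y\|_\flat=\min\{|x-y|,2\}$. Constants implicit in $\lesssim$ and $\asymp$ may depend on the kernel and on the exact solution $\mu^\dagger$, but never on $J$, $\alpha$ or $\delta$.

**Definition 1.** A kernel has *order* $s\in\,]1,2[$ if $\|A_hk\|\asymp|h|^s$ for $|h|\le1$.

*Example 3.* Up to normalization, $(1-|x|^2)_+^{s-1/2}$ has order $s$ in every dimension, by the Bessel asymptotics of its Fourier transform. The hat function $(1-|x|)_+$ on $\mathbb R$ has order $3/2$. The hat function and $(1-|x|^2)_+$ are Lipschitz with gradient of bounded variation, so for both of them $R\in W^{3,\infty}$.

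Let $k$ have order $s$. Averaging $\|A_hk\|^2$ over $|h|\le1/\Lambda$ along each coordinate axis gives $\rho(\{|\xi|>\Lambda\})\lesssim\Lambda^{-2s}$ for $\Lambda\ge1$. For $\Lambda<1$ this bound is trivial. Summing over dyadic shells, we obtain for all $\Lambda>0$

$$\int_{|\xi|\le\Lambda}|\xi|^p\,\mathrm d\rho\lesssim\Lambda^{p-2s}\quad(p>2s),\qquad\int_{|\xi|>\Lambda}|\xi|^p\,\mathrm d\rho\lesssim\Lambda^{p-2s}\quad(0\le p<2s).\tag{8}$$

In particular, $k\in H^1\setminus H^2$.

An arbitrary penalty could simply encode $\mu^\dagger$, so we leave its position unknown. Call $(y,f)$ *admissible* if $|y|\le1$ and $\|f-K^*\tau_y\mu^\dagger\|\le\delta$, and define

$$E(J,\delta)=\sup\big\{\|\mu-\tau_y\mu^\dagger\|_\flat:\ (y,f)\text{ admissible},\ \mu\text{ solves (2)}\big\}.$$

We set $E(J,\delta)=\infty$ if (2) has no solution for some admissible pair.

**Theorem 2.** *Let $k$ be a kernel and let $\mu^\dagger\in\mathcal M(\mathbb R^d)$ have an atom. The infima below range over all penalties.*

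*(i) If $k\in H^1\setminus H^2$, then $\delta^{-1}\inf_JE(J,\delta)\to\infty$ as $\delta\to0$.*

*(ii) Let $k$ have order $s$, and let $R\in W^{3,\infty}$ if $s=3/2$. Then $\inf_JE(J,\delta)\gtrsim\delta^{\gamma(s)}$ for small $\delta$.*

*(iii) Let $k$ have order $s$ and let $\kappa>0$. There is a $c>0$ such that, for small $\delta$, we have $E(J,\delta)\ge c\,\delta^{1/s}$ for every penalty whose solutions satisfy $\|K^*\mu-f\|\le\kappa\delta$ for all admissible pairs.*

*For translation-invariant penalties, each bound already holds at $y=0$ for one datum $f^\delta$ that does not depend on $J$. In (iii), the residual bound is then needed only for this datum.*

*Proof.* The idea is to move a noisy signal along a segment and to sum inequality (3) over consecutive positions. Let $\theta$ be as in (7), let $N\ge2$ be an integer, and put

$$h=\frac\theta N,\qquad u=K^*\mu^\dagger,\qquad e=\frac{A_hu}{\|A_hu\|},\qquad f=u-\delta e,\qquad g=u+\delta e.$$

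Let $u_j,e_j,f_j,g_j$ denote the translates by $jh$, for $j=0,\dots,N$. The pairs $(jh,f_j)$ are admissible, and we may assume that the corresponding solutions $\mu_j$ exist. Set

$$r_j=K^*\mu_j-u_j,\qquad E=\max_j\|\mu_j-\tau_{jh}\mu^\dagger\|_\flat.$$

We bound $E$ from below. If $J$ is translation-invariant, the $\mu_j$ are translates of $\mu_0$, so the last assertion of the theorem will follow as well.

Write $\partial$ for the forward difference in $j$. The residual of $\mu_j$ is $-\delta e_j-r_j$, so (3) reads

$$\langle\delta\,\partial e_j+\partial r_j,\ \partial u_j+\partial r_j\rangle\le0.$$

We have $\langle\partial e_j,\partial u_j\rangle=2\langle e,A_hu\rangle=2\|A_hu\|$. Dropping $\|\partial r_j\|^2$ therefore gives

$$2\delta\|A_hu\|\le-\langle\partial r_j,\partial g_j\rangle.$$

Sum over $j=0,\dots,N-1$. Summation by parts and $\partial g_j-\partial g_{j-1}=-2A_hg_j$ yield

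$$2N\delta\|A_hu\|\le\langle r_0,\partial g_0\rangle-\langle r_N,\partial g_{N-1}\rangle-2\sum_{j=1}^{N-1}\langle r_j,A_hg_j\rangle.$$

With Lemma 1 and $|h|=1/N$, we arrive at

$$\delta\|A_hk\|\lesssim\max_j|\langle r_j,A_hg_j\rangle|+|h|\max_{i,j}|\langle r_i,\partial g_j\rangle|.\tag{9}$$

For every $z\in L^2$ we have $|\langle r_j,z\rangle|\le E\|Kz\|_{\rm Lip}$. Moreover,

$$\|KA_he\|_{\rm Lip}\le\|A_hk\|_{H^1},\qquad\|KA_hu\|_{\rm Lip}\lesssim\|A_hR\|_{\rm Lip},\qquad\|K\partial g_j\|_{\rm Lip}\lesssim|h|+\delta.$$

The last estimate uses $k\in H^1$, which implies $R\in W^{2,\infty}$. Thus (9) gives

$$\delta\|A_hk\|\lesssim E\,\big(\delta\|A_hk\|_{H^1}+\|A_hR\|_{\rm Lip}+|h|^2+\delta|h|\big).\tag{10}$$

We will also use

$$\|A_hR\|_{\rm Lip}\le\int(1+|\xi|)(1-\cos\xi\cdot h)\,\mathrm d\rho.\tag{11}$$

(i) Take $N=\lfloor\delta^{-1/2}\rfloor$, so that $\delta\le|h|^2$. For each $\Lambda$, the Cauchy–Schwarz inequality bounds the integral in (11) by

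$$(1+\Lambda)\Lambda^2|h|^2+\Big(\int_{|\xi|>\Lambda}(1+|\xi|)^2\,\mathrm d\rho\Big)^{1/2}\|A_hk\|.$$

The tail integral tends to zero as $\Lambda\to\infty$, and $|h|^2=o(\|A_hk\|)$ by (7). Hence the bracket in (10) is $o(\|A_hk\|)$, and $E/\delta\to\infty$ uniformly in $J$.

(ii) Splitting the integrals at $|\xi|=1/|h|$ and using (8) and (11), we get

$$\|A_hk\|_{H^1}\lesssim|h|^{s-1},\qquad\|A_hR\|_{\rm Lip}\lesssim|h|^{\min\{2s-1,2\}}=|h|^{s-1+1/\gamma(s)}.$$

For $s=3/2$, the second estimate follows from $R\in W^{3,\infty}$ instead. With $N=\lfloor\delta^{-\gamma(s)}\rfloor$, inequality (10) becomes $\delta|h|^s\lesssim E\,\delta|h|^{s-1}$. So $E\gtrsim|h|\ge\delta^{\gamma(s)}$.

(iii) Take $N=\lfloor\delta^{-1/s}\rfloor$, and allow the constants to depend on $\kappa$. Now also $\|r_j\|\le(\kappa+1)\delta$. Split $u=u'+u''$ into the frequencies below and above $\Lambda=\lambda/|h|$, where $0<\lambda<1$. For $\Lambda\ge1$, (8) gives

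$$\|A_hu'\|\lesssim\lambda^{2-s}|h|^s,\qquad\|KA_hu''\|_{\rm Lip}\lesssim\Lambda^{1-2s}\asymp\lambda^{1-2s}\delta|h|^{s-1}.$$

In (9), estimate the terms containing $u'$ and $\partial g_j$ by the Cauchy–Schwarz inequality, using $\|\partial g_j\|\lesssim|h|+\delta\lesssim|h|$. Estimate the other terms as before. This yields

$$\delta|h|^s\lesssim\lambda^{2-s}\delta|h|^s+\delta|h|^2+E\,\lambda^{1-2s}\delta|h|^{s-1}.$$

For a fixed small $\lambda$ and all small $\delta$, the first two terms on the right can be absorbed. Therefore $E\gtrsim|h|\ge\delta^{1/s}$. □

*Remark 3.* Since $f^\delta$ does not depend on $J$, parts (i) and (ii) apply to (1) with every parameter choice rule, including rules that know $f^\delta$ and $\mu^\dagger$. They remain valid if positivity or the total mass is imposed as a constraint. Part (iii) applies to the discrepancy principle.

## 5 Sharpness of the rates

We now show that the Radon norm attains the exponents of Theorem 2 for a single peak.

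**Theorem 3.** *Let $k$ be a kernel, let $\|f-k\|\le\delta$, and let $\mu$ solve (1). The following holds for small $\delta$.*

*(i) If $\alpha=\delta^{2/3}$, then $\|\mu-\delta_0\|_\flat\lesssim\delta^{2/3}$.*

*(ii) If $k$ has order $s$ and $\delta\le\alpha\le\delta^{1/s}$, then $\|\mu-\delta_0\|_\flat\lesssim\delta^{1/s}$.*

*(iii) If $k$ has order $s$ and $\alpha=\delta^{\gamma(s)}$, then $\|\mu-\delta_0\|_\flat\lesssim\delta^{\gamma(s)}$.*

*(iv) If $k\in H^2$, there is a $C_0\ge1$ such that $\alpha=C_0\delta$ gives $\|\mu-\delta_0\|_\flat\lesssim\delta$.*

Part (iv) is essentially the single-peak case of [10]. We include it because it follows from the same estimates.

*Proof.* In all cases $\alpha$ is small and $\alpha\ge\delta$. Put

$$\eta=f-k,\qquad\nu=\mu-(1-\alpha)\delta_0,\qquad D(\mu)=\|\mu\|_{\mathcal M}-\langle\mu,R\rangle.$$

The quantity $D$ is the Bregman distance of [4, Proposition 6] for the source element $k$. Up to an additive constant, the functional in (1) equals

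$$\tfrac12\|K^*\nu-\eta\|^2+\alpha D(\mu).\tag{12}$$

Comparison with $(1-\alpha)\delta_0$ gives

$$\|K^*\nu-\eta\|\le\delta,\qquad\|K^*\nu\|\le2\delta,\qquad D(\mu)\le\frac{\delta^2}{2\alpha}.\tag{13}$$

Let $q(x)=\min\{|x|,1\}$, $Q=\int q^2\,\mathrm d|\mu|$ and $m=\mu(\mathbb R^d)$. The function $R$ is continuous and compactly supported, and $\rho$ has an almost everywhere positive density. Hence $1-R\gtrsim q^2$ and $1+R\gtrsim1$. Writing $\mu_-$ for the negative part of $\mu$, we obtain

$$Q+\|\mu_-\|_{\mathcal M}\lesssim D(\mu)\lesssim\delta^2/\alpha.\tag{14}$$

Since $\|\mu\|_{\mathcal M}=D(\mu)+1-\alpha+\langle K^*\nu,k\rangle$, both $\|\mu\|_{\mathcal M}$ and $m$ equal $1+\mathcal O(\alpha)$. It follows that

$$\|\mu-\delta_0\|_\flat\lesssim\alpha+\int q\,\mathrm d|\mu|\lesssim\alpha+Q^{1/2}.\tag{15}$$

(i) This is immediate from (14) and (15).

(ii) Let $\Lambda=\delta^{-1/s}$ and

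$$\psi(x)=\int_{|\xi|\le\Lambda}|\xi|^{2s-1}(1-\cos\xi\cdot x)\,\mathrm d\rho.$$

Then $\psi=b-Kz$, where $\hat z=\chi_{\{|\xi|\le\Lambda\}}|\xi|^{2s-1}\hat k$ and $b=Kz(0)$. By (8), we have $0\le\psi\le2b\lesssim1$ and $\|z\|\lesssim\Lambda^{s-1}$. Using $\psi(0)=0$, (13) and (14), we find

$$\int\psi\,\mathrm d|\mu|=b\,\nu(\mathbb R^d)-\langle z,K^*\nu\rangle+2\int\psi\,\mathrm d\mu_-\lesssim\alpha+\delta\Lambda^{s-1}\lesssim\delta^{1/s}.$$

Next, let $0<|x|\le1$. By (8), the frequencies outside the annulus $\lambda/|x|\le|\xi|\le1/(\lambda|x|)$ contribute at most $C(\lambda^{4-2s}+\lambda^{2s})|x|^{2s}$ to $\|A_xk\|^2$. Since $k$ has order $s$, we can fix a small $\lambda$ such that the $\rho$-integral of $1-\cos\xi\cdot x$ over this annulus is $\gtrsim|x|^{2s}$. Thus $\psi(x)\gtrsim|x|$ for $1/(\lambda\Lambda)\le|x|\le1$.

Consequently, $q\lesssim\Lambda^{-1}+\psi+q^2$ on $\mathbb R^d$. Integrating this against $|\mu|$ and using (14) and (15) proves (ii).

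(iii) and (iv). For $s\le3/2$, part (iii) is contained in (ii). So let $3/2<s<2$, or put $s=2$ in case (iv). Plancherel's theorem, together with (8) or with $k\in H^2$, gives

$$\|\tau_xk-k+\chi_{\{|x|\le1\}}\,x\cdot\nabla k\|\lesssim q(x)^s.$$

Define $y=m^{-1}\int_{|x|\le1}x\,\mathrm d\mu$, so that $|y|\lesssim Q^{1/2}$, and let $p=K^*(\mu-m\delta_y)$. By Hölder's inequality,

$$\|K^*\mu-mk+m\,y\cdot\nabla k\|\lesssim Q^{s/2},\qquad\|p\|\lesssim Q^{s/2}.\tag{16}$$

Moreover, $Q^{s/2}\lesssim(\delta^2/\alpha)^{s/2}\le\delta$. In case (iv) this follows from $\alpha\ge\delta$. In case (iii) the last inequality is equivalent to $(2s-3)(2-s)\ge0$. The functions $k,\partial_1k,\dots,\partial_dk$ are linearly independent, so (13) and (16) imply $|y|\lesssim\delta$.

Now compare $\mu$ with $m\delta_y$ in (12). Since $1-R(y)\lesssim|y|^2$,

$$\alpha D(\mu)\le\alpha m\big(1-R(y)\big)+\delta\|p\|+\tfrac12\|p\|^2\lesssim\alpha\delta^2+\delta Q^{s/2}.$$

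Hence, with a constant $C_1$ that depends only on $k$,

$$Q\le C_1\Big(\delta^2+\frac\delta\alpha Q^{s/2}\Big).$$

For $s<2$ this gives $Q^{1/2}\lesssim\delta+(\delta/\alpha)^{1/(2-s)}\lesssim\delta^{1/(3-s)}$. For $s=2$ and $C_0=\max\{1,2C_1\}$, it gives $Q^{1/2}\lesssim\delta$. In both cases, (15) completes the proof. □

*Remark 4.* Let $\mu^\dagger=\delta_0$. Under the assumptions of Theorem 2(ii), the two theorems give

$$\inf_JE(J,\delta)\asymp\delta^{\gamma(s)}.$$

The smallest of these exponents is $\gamma(3/2)=2/3$, and by Theorem 3(i) no kernel is worse.

For a kernel of order $s$ and $\alpha=c_0\delta$ with fixed $c_0\ge1$, (13) bounds the residual by $(1+c_0)\delta$. The worst-case flat error is then of exact order $\delta^{1/s}$, although the Bregman distance is $\mathcal O(\delta)$. For $s>3/2$, neither this choice nor the discrepancy principle is order-optimal.

*Remark 5.* The loss is caused by the discrepancy term, and the data contain enough information to avoid it. Let $\phi\in\mathcal C_c^\infty(\mathbb R^d)$ be a mollifier. Then $\phi*k$ is a nonzero, compactly supported element of $H^2$, and $\|\phi*f-\phi*k\|\le\delta$. After normalization, Theorem 3(iv) shows that (1) with kernel $\phi*k$ and data $\phi*f$ recovers a single peak with error $\mathcal O(\delta)$, for every kernel $k$.

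## 6 Summary and conclusions

In the generality of [4], Tikhonov minimizers need not be sparse, and the linear Bregman rate does not carry over to the flat norm. For deconvolution with a compactly supported kernel and data in $L^2(\mathbb R^d)$, generic sparsity holds exactly if $k\in H^2$. Otherwise the generic minimizer has no atoms, as is also the case in the elliptic example of [4].

Among kernels in $H^1$, the same condition decides whether least squares with a convex penalty can recover a single peak of unknown position at the rate $\mathcal O(\delta)$. For kernels of order $s$, with $R\in W^{3,\infty}$ if $s=3/2$, the best rate for this task is $\delta^{1/\min\{s,3-s\}}$.

These results concern infinite-dimensional data, Baire category and worst-case noise. They make no assertion about random noise. The lower bounds hold for every exact solution that has an atom, while matching upper bounds are proved here only for a single peak.
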